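\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Sad}{\mathcal{S}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{Robustness of projected saddle-point dynamics:\\ exact disturbance margin and input-to-state stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large a disturbance the projected saddle-point dynamics of a convex-concave function can tolerate. Cherukuri, Mallada, Low, and Cort\'es proved that local strong convexity-concavity at one saddle point gives global convergence. They obtained input-to-state stability (ISS) only without projection, for equality-constrained problems whose Hessian is bounded above and below. Under a weaker local hypothesis, and with projection, we give a formula for a margin $\rho_*$ that is positive exactly when the saddle set is bounded. In that case, a global ISS estimate holds for disturbances of size at most $\rho$ if and only if $\rho<\rho_*$. Above the margin, a constant plus finitely many sinusoids drives every trajectory to infinity at speed $\rho-\rho_*$. We deduce a necessary and sufficient test for ISS in terms of the gradient of the function. For strongly convex problems with equality constraints, ISS holds with no upper bound on the Hessian, which proves a conjecture of those authors in a stronger form. With inequality constraints, the margin is the distance of the problem to infeasibility.
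\end{abstract}

\section{Introduction}

When saddle-point dynamics serves as a feedback controller, as in power and communication networks, it runs on inexact gradients and measurements. One then needs to know which persistent errors keep the state near the saddle points. The standard route is a strict Lyapunov function, whose construction calls for global curvature bounds and is hindered by the projection that enforces inequality constraints. This paper follows a different route, which yields conditions that are both necessary and sufficient. A local property of the saddle function provides convergence, and the behavior of its gradient at infinity determines which disturbances are tolerated.

\subsubsection*{Literature review}

The dynamics goes back to \cite{AHU}, and invariance arguments for its projected version appear in \cite{FP,CMC}. The closest work to this paper is that of Cherukuri, Mallada, Low, and Cort\'es \cite{CMLC}. Their Theorem IV.2 gives global asymptotic stability of the saddle set for a twice continuously differentiable function that is locally strongly convex-concave at one saddle point. Their Theorem VI.1 gives ISS for $f(x)+z^\top(Ax-b)$ when $\nabla^2f$ lies between two positive multiples of the identity. They conjecture that semiglobal ISS survives the removal of the upper bound, and they leave ISS of the projected dynamics open.

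Convergence has since been studied through monotone mappings, together with its robustness to sufficiently small perturbations \cite{Goebel}, through limiting solutions \cite{HL}, and through observable certificates \cite{YLM}. Exponential stability, tracking bounds, and $L_2$ gains are known under curvature, rank, or structural conditions, often for augmented dynamics \cite{QL,OPJ,CJB,SP}. Integral ISS is proved for linear programs in \cite{RC}, and local ISS for weakly contracting systems that are locally strongly contracting in \cite{CDGRB}. Recent ISS estimates for projected dynamics assume strong convexity and strong concavity together \cite{VC}, or quadratic costs with linearly independent active affine constraints \cite{Yin}. We know of no earlier result that characterizes ISS of saddle-point dynamics or identifies the largest admissible disturbance.

Our approach has antecedents in the theory of resonance. Frederickson and Lazer \cite{FL} compare averaged forcing with damping at infinity to obtain a sharp condition for a periodically forced scalar oscillator. Haraux \cite{Haraux} proves ultimate bounds for second-order equations with coercive monotone damping. We also borrow two ideas from monotone operator theory: contraction semigroups act isometrically on their limit sets \cite{DS}, and dissipation can be bounded below by a supremum of affine functions \cite{Fitz}.

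\subsubsection*{Statement of contributions}

We consider a continuously differentiable convex-concave function on a product of closed convex sets. Our first contribution is a formula for the worst-case rate at which trajectories far from the saddle set move outward, for disturbances in any compact set. The worst case is attained on a rigid rotation, so the formula involves only a finite-dimensional family of curves. Our second contribution, the main result (Theorem~\ref{th:main}), strengthens \cite[Theorem IV.2]{CMLC} from convergence to robust stability with an exact margin, under a weaker local hypothesis. For bounded saddle sets it decides ISS below, at, and above the margin. For unbounded ones it shows that arbitrarily small disturbances make the state diverge. Our third contribution (Theorem~\ref{th:test}) shows that the margin is finite exactly when one of three explicit obstructions is present. Finally, Theorems~\ref{th:eq} and~\ref{th:ineq} apply these results to Lagrangians and answer the two questions of \cite{CMLC} recalled above.

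\section{Preliminaries}

We fix notation and recall the facts about saddle functions and monotone inclusions that the proofs use.

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, and $B_\rho$ is the closed ball of radius $\rho$ about the origin. The distance from $w$ to a set $\Z$ is $\|w\|_\Z$, and $h_\Z(p)=\sup_{u\in\Z}p^\top u$ is the support function. We write $s_+=\max\{s,0\}$. For a closed convex set $\D$, the tangent and normal cones at $w$ are $T_\D(w)$ and $N_\D(w)$, and $\D_\infty$ is the recession cone. This cone contains every limit of $w_k/R_k$ with $w_k\in\D$ and $R_k\to\infty$, and $p^\top\nu\le0$ whenever $p\in\D_\infty$ and $\nu\in N_\D(w)$. The comparison classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

\subsection{Saddle points and convex-concave functions}

Let $\X\subset\R^n$ and $\Y\subset\R^d$ be closed convex sets with nonempty interior, and put $\D=\X\times\Y\subset\R^N$. We write $w=(x;\lambda)$ for points of $\D$ and $p=(p_x;p_\lambda)$ for other vectors. Let $F:\D\to\R$ be continuously differentiable, convex in $x$, and concave in $\lambda$. A point $(x_*;\lambda_*)$ is a \emph{saddle point} if $x_*$ minimizes $F(\cdot,\lambda_*)$ on $\X$ and $\lambda_*$ maximizes $F(x_*,\cdot)$ on $\Y$. The set $\Sad$ of saddle points is a product of two closed convex sets.

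We call $F$ \emph{locally strictly convex-concave} at $(x_*;\lambda_*)\in\Sad$ if the minimizer $x_*$ is isolated or the maximizer $\lambda_*$ is isolated. By convexity, an isolated optimizer is unique. The property holds if $\nabla_{xx}F\succ0$ or $\nabla_{\lambda\lambda}F\prec0$ at the saddle point, which is the hypothesis of \cite[Theorem IV.2]{CMLC}.

Set $G=(\nabla_xF;-\nabla_\lambda F)$ and $M=G+N_\D$. The operator $M$ is maximal monotone and its zeros are the saddle points \cite{RockSaddle}. The first-order inequalities for convex and concave functions give
\begin{equation}\label{eq:gap}
v^\top(w-w')\ge F(x,\lambda')-F(x',\lambda)\qquad\text{for all } w,w'\in\D,\ v\in M(w).
\end{equation}

\subsection{Monotone differential inclusions}

Consider, for a locally integrable input $u$, the inclusion
\begin{equation}\label{eq:incl}
\dot w\in u(t)-M(w).
\end{equation}
Its locally absolutely continuous solutions are called \emph{trajectories}. A trajectory is \emph{unforced} if $u=0$. The following is the finite-dimensional case of the theory in \cite[Chapter III]{Brezis}.

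\begin{proposition}[Existence and nonexpansiveness]\label{pr:wp}
Each input and each initial state in $\D$ determine a unique trajectory on $[0,\infty)$. Trajectories $w,\tilde w$ with inputs $u,\tilde u$ satisfy, for $s\le t$,
\begin{equation}\label{eq:nonexp}
\|w(t)-\tilde w(t)\|\le\|w(s)-\tilde w(s)\|+\int_s^t\|u-\tilde u\|.
\end{equation}
\end{proposition}

Saddle points are constant unforced trajectories. Hence, for any nonempty $\Z\subset\Sad$,
\begin{equation}\label{eq:dist}
\|w(t)\|_\Z\le\|w(s)\|_\Z+\int_s^t\|u\|.
\end{equation}
In particular, stability is automatic, and $\Sad$ is \emph{globally asymptotically stable} when $\|w(t)\|_\Sad\to0$ along every unforced trajectory.

\subsection{Input-to-state stability}

An \emph{input in} $U\subset\R^N$ is a bounded measurable function with values in $U$. Let $U$ be closed with $0\in U$. The system is \emph{ISS for inputs in $U$} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that
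\begin{equation}\label{eq:iss}
\|w(t)\|_\Sad\le\beta(\|w(0)\|_\Sad,t)+\gamma(\|u\|_\infty)
\end{equation}
for all $t\ge0$, all $w(0)\in\D$, and all inputs in $U$. It is \emph{ISS} if this holds with $U=\R^N$.

We obtain such bounds from a decrease over a fixed time. Let $\Z\subset\Sad$ be nonempty, $U\subset B_\rho$, and $T,R,\delta>0$. Suppose that $\|w(T)\|_\Z\le\max\{\|w(0)\|_\Z,R\}-\delta$ for all trajectories with input in $U$. Induction over multiples of $T$, followed by \eqref{eq:dist}, then gives
\begin{equation}\label{eq:iter}
\|w(t)\|_\Z\le\max\{\|w(0)\|_\Z-\delta\lfloor t/T\rfloor,\,R\}+\rho T.
\end{equation}

\section{Problem statement}

Throughout, $F$ is as in Section II-B and $\Sad\neq\emptyset$. The perturbed \emph{projected saddle-point dynamics} is
\begin{equation}\label{eq:dyn}
\dot x=\operatorname{proj}_{T_\X(x)}\bigl(-\nabla_xF(x,\lambda)+u_x\bigr),\qquad
\dot\lambda=\operatorname{proj}_{T_\Y(\lambda)}\bigl(\nabla_\lambda F(x,\lambda)+u_\lambda\bigr).
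\end{equation}
An absolutely continuous curve in $\D$ has velocity tangent to $\D$ and orthogonal to $N_\D$ almost everywhere. By Moreau's decomposition, \eqref{eq:dyn} and \eqref{eq:incl} therefore have the same solutions. The dynamics of \cite{CMLC} corresponds to $\X=\R^n$, $\Y=\R^\ell_{\ge0}\times\R^m$, and $\lambda=(y;z)$.

Our goal is to find the sets $U$ for which \eqref{eq:iss} holds. Balls model unstructured errors, and other sets model errors confined to some of the equations. In the proofs of Sections~\ref{sec:local} and~\ref{sec:test} and in the Appendix, we translate coordinates so that $0\in\Sad$.

\section{Local properties of the saddle function imply global robustness}\label{sec:local}

We begin with the quantities that describe the dynamics at infinity. For $p\in\D_\infty$ and $q\in\R^N$, let
\begin{equation}\label{eq:sigma}
\sigma(p,q)=\sup_{w\in\D}\bigl\{p_x^\top\nabla_xF(w)-q_\lambda^\top\lambda\bigr\}
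+\sup_{w\in\D}\bigl\{-p_\lambda^\top\nabla_\lambda F(w)-q_x^\top x\bigr\}.
\end{equation}
This function may equal $+\infty$. As a supremum of linear forms, it is sublinear and lower semicontinuous. When $0\in\Sad$, evaluation at $w=0$ shows that both suprema are nonnegative.

A \emph{rotation} is a curve $p(t)=e^{tS}p_0$, with $S^\top=-S$ and $\|p_0\|=1$, that stays in $\D_\infty$. It is a constant plus finitely many sinusoids, and $S=0$ is allowed. For a nonempty compact set $U$, define
\begin{align}
\rho_*&=\inf_{p\text{ rotation}}\ \limsup_{T\to\infty}\frac1T\int_0^T\sigma(p,\dot p)\,dt,\label{eq:rho}\\
\Lambda(U)&=\sup_{p\text{ rotation}}\ \liminf_{T\to\infty}\frac1T\int_0^T\bigl(h_U(p)-\sigma(p,\dot p)\bigr)dt,\label{eq:Lambda}
\end{align}
with $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. Along a large trajectory with direction $p(t)$, one may read $h_U(p)$ as the outward speed that the input can supply, and $\sigma(p,\dot p)$ as the inward speed due to dissipation. A translation of coordinates adds to $\sigma(p,\dot p)$ a linear function of $\dot p$, which has mean zero. Thus $\rho_*$ and $\Lambda$ do not depend on the origin, and
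\[
\rho_*\in[0,\infty],\qquad \Lambda(B_\rho)=\rho-\rho_*.
\]
The next result identifies $\Lambda(U)$ with the worst-case outward speed. It needs no strictness assumption.

\begin{proposition}[Worst-case speed far from the saddle set]\label{pr:speed}
Let $0\in\Sad$, and let $U$ be nonempty and compact.
\begin{enumerate}
\item For every real $\mu>\Lambda(U)$, there are $T,R>0$ such that all trajectories with input in $U$ satisfy
\begin{equation}\label{eq:drift}
\|w(T)\|\le\max\{\|w(0)\|,R\}+\mu T.
\end{equation}
\item If $\Lambda(U)>-\infty$, some rotation satisfies $\int_0^t(h_U(p)-\sigma(p,\dot p))\ge\Lambda(U)t$ for all $t\ge0$.
\item If $\Lambda(U)\ge0$, then for every $r>0$ some trajectory with input in $U$ has $\|w(t)\|\ge r$ for all $t\ge0$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Put $\rho=\max_{u\in U}\|u\|$ and $J_p(s,t)=\int_s^t(h_U(p)-\sigma(p,\dot p))$. Let $\mu_*$ be the infimum of those $\mu$ for which \eqref{eq:drift} holds with some $T,R>0$. By \eqref{eq:dist}, $\mu_*\le\rho$. We show that $\Lambda(U)\le\mu_*$ and that, if $\mu_*>-\infty$, some rotation has $J_p(0,t)\ge\mu_*t$ for all $t\ge0$. These facts give $\Lambda(U)=\mu_*$, and hence (i) and (ii).

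\emph{Step 1: rotations give lower bounds.} Let $p$ be a rotation. Any trajectory satisfies $\dot w=u-G(w)-\nu$ with $\nu\in N_\D(w)$. Since $p^\top\nu\le0$,
\[
\frac{d}{dt}\,p^\top w\ge p^\top u-\bigl(p^\top G(w)-\dot p^\top w\bigr)\ge p^\top u-\sigma(p,\dot p)
\]
almost everywhere. Therefore
\begin{equation}\label{eq:cert}
\|w(t)\|\ge p(0)^\top w(0)+\int_0^t\bigl(p^\top u-\sigma(p,\dot p)\bigr).
\end{equation}
Choose a measurable selection $u(t)\in U$ with $p^\top u=h_U(p)$, and start at $rp(0)\in\D$. Then $\|w(t)\|\ge r+J_p(0,t)$. This shows that (iii) follows from (ii).

Suppose that \eqref{eq:drift} holds with $\mu,T,R$. Given an integer $j\ge1$, take $r\ge R+j|\mu|T$. Induction gives $\|w(iT)\|\le r+i\mu T$ for $i\le j$, so $J_p(0,jT)\le j\mu T$. As $j$, $p$, and $\mu$ are arbitrary, $\Lambda(U)\le\mu_*$.

\emph{Step 2: nearly extremal trajectories.} Assume from now on that $\mu_*>-\infty$. For each integer $k\ge1$, inequality \eqref{eq:drift} fails with $\mu=\mu_*-1/k$, $T=k^2$, and $R=k^3$. Take a trajectory $w$ that violates it, and set
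\[
\mu_k=\mu_*-2/k,\qquad \psi(t)=\|w(t)\|-\mu_kt.
\]
Then $\psi(k^2)-\psi(0)>k$. As in the rising sun lemma, let $\tau_k$ minimize $\psi$ on $[0,k^2]$. Put $w_k=w(\tau_k+\cdot)$, $T_k=k^2-\tau_k$, and $R_k=\|w_k(0)\|$, and denote the input of $w_k$ by $u_k$. From \eqref{eq:dist},
\[
k<\psi(k^2)-\psi(\tau_k)\le(\rho-\mu_k)T_k,\qquad R_k\ge\|w(k^2)\|-\rho k^2\ge k^3-O(k^2).
\]
Thus $T_k\to\infty$ and $R_k\to\infty$. The choice of $\tau_k$ and \eqref{eq:dist} also give
\begin{equation}\label{eq:slow}
R_k+\mu_kt\le\|w_k(t)\|\le R_k+\rho t,\qquad 0\le t\le T_k.
\end{equation}

\emph{Step 3: rescaling.} Let $\tilde w_k$ be the unforced trajectory from $w_k(0)$. By \eqref{eq:nonexp}, $\|\tilde w_k(t)-w_k(t)\|\le\rho t$. Hence $R_k-\|\tilde w_k(1)\|\le\rho-\mu_k$ for large $k$. Lemma~\ref{le:vel} shows that the curves $\tilde w_k/R_k$ have a common Lipschitz constant on $[1,\infty)$. They lie in $B_1$, so a subsequence converges locally uniformly on $[1,\infty)$ to a Lipschitz curve $p$. The curves $w_k/R_k$ have the same limit. Consequently $p(t)\in\D_\infty$, and $\|p(t)\|=1$ by \eqref{eq:slow}. Applying \eqref{eq:nonexp} to $\tilde w_k$ and its time shifts, we also obtain
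\begin{equation}\label{eq:mono}
t\mapsto\|p(t+s)-p(t)\|\ \text{ is nonincreasing for each } s\ge0.
\end{equation}

\emph{Step 4: energy balance in the limit.} Fix $t>1$ and let $v_k=u_k-\dot w_k\in M(w_k)$. Then
\[
\frac1{R_k}\int_1^tv_k^\top w_k=\int_1^tu_k^\top\frac{w_k}{R_k}-\bigl(\|w_k(t)\|-\|w_k(1)\|\bigr)\frac{\|w_k(t)\|+\|w_k(1)\|}{2R_k}.
\]
By \eqref{eq:slow}, the difference in parentheses is bounded in $k$ and is at least $\mu_kt-\rho$, while the last fraction tends to $1$. Hence
\begin{equation}\label{eq:upper}
\limsup_{k\to\infty}\frac1{R_k}\int_1^tv_k^\top w_k\le\int_1^th_U(p)-\mu_*t+\rho.
\end{equation}
For a lower bound, note that $\sigma$ is the supremum, over $w',w''\in\D$, of the linear forms
\[
L(p,q)=p_x^\top\nabla_xF(w')-q_\lambda^\top\lambda'-p_\lambda^\top\nabla_\lambda F(w'')-q_x^\top x''.
\]
Apply \eqref{eq:gap} at $(x'';\lambda')$. Then use convexity of $F(\cdot,\lambda')$ at $x'$ and concavity of $F(x'',\cdot)$ at $\lambda''$. For every $v\in M(w)$ this gives
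\[
v^\top w\ge v_x^\top x''+v_\lambda^\top\lambda'+F(x,\lambda')-F(x'',\lambda)\ge L(w,-v)-C_L,
\]
where $C_L$ depends only on $w'$ and $w''$. We have $-v_k=\dot w_k-u_k$ with $\|u_k\|\le\rho$. Uniform convergence of $w_k/R_k$ therefore yields, for every interval $I\subset[1,t]$,
\[
\liminf_{k\to\infty}\frac1{R_k}\int_Iv_k^\top w_k\ge L\Bigl(\int_Ip,\int_I\dot p\Bigr).
\]
Take the supremum over $L$, sum over a partition of $[1,t]$, and apply Lemma~\ref{le:part}. It follows that the left side of \eqref{eq:upper} is at least $\int_1^t\sigma(p,\dot p)$. Thus $J_p(1,\cdot)$ is finite and continuous, and
\begin{equation}\label{eq:J}
J_p(1,t)\ge\mu_*t-\rho\qquad\text{for all } t>1.
\end{equation}

\emph{Step 5: extraction of a rotation.} For each integer $j\ge1$, the function $J_p(1,t)-(\mu_*-1/j)t$ tends to $+\infty$ by \eqref{eq:J}. Let $t_j$ minimize it on $[j,\infty)$. Then
\[
J_p(t_j,t_j+t)\ge(\mu_*-1/j)t\qquad\text{for all } t\ge0.
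\]
A subsequence of $p(t_j+\cdot)$ converges locally uniformly on $\R$ to a Lipschitz curve $\bar p$ of unit vectors in $\D_\infty$. By the semicontinuity in Lemma~\ref{le:part}, $J_{\bar p}(0,t)\ge\mu_*t$ for all $t\ge0$. By \eqref{eq:mono},
\[
\|\bar p(t+s)-\bar p(t)\|=\lim_{\tau\to\infty}\|p(\tau+s)-p(\tau)\|,
\]
which does not depend on $t$. Lemma~\ref{le:rot} shows that $\bar p$ is a rotation.
\end{IEEEproof}

The following lemma transfers attraction near $\Sad$ to the whole domain. A related passage from local to global behavior is used in \cite{CDGRB}.

\begin{lemma}[Small disturbances]\label{le:small}
Let $\Sad$ be bounded and globally asymptotically stable. For each $\epsilon>0$ there is $T>0$ such that all trajectories with $\|u\|_\infty\le\epsilon/(4T)$ satisfy
\begin{equation}\label{eq:small}
\|w(t)\|_\Sad\le\max\Bigl\{\|w(0)\|_\Sad-\frac\epsilon4\lfloor t/T\rfloor,\ \epsilon\Bigr\}+\frac\epsilon4.
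\end{equation}
Moreover, $\rho_*>0$.
\end{lemma}

\begin{IEEEproof}
Let $\phi_t$ be the unforced flow. The continuous functions $\|\phi_t(\cdot)\|_\Sad$ decrease pointwise to zero. By Dini's theorem, there is $T>0$ such that $\|\phi_T(w')\|_\Sad\le\epsilon/2$ on the compact set $\{w'\in\D:\|w'\|_\Sad\le\epsilon\}$. The segment from $w(0)$ to its projection on $\Sad$ contains a point $w'$ of this set with $\|w(0)-w'\|=(\|w(0)\|_\Sad-\epsilon)_+$. By \eqref{eq:nonexp},
\[
\|w(T)\|_\Sad\le\frac\epsilon2+(\|w(0)\|_\Sad-\epsilon)_++\frac\epsilon4=\max\{\|w(0)\|_\Sad,\epsilon\}-\frac\epsilon4.
\]
Now \eqref{eq:iter} gives \eqref{eq:small}. All these trajectories eventually stay in one bounded set. Proposition~\ref{pr:speed}(iii) then forces $\Lambda(B_{\epsilon/(4T)})<0$, that is, $\rho_*>\epsilon/(4T)$.
\end{IEEEproof}

We can now characterize ISS for an arbitrary set of input values.

\begin{theorem}[Characterization of ISS]\label{th:iss}
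Let $\Sad$ be bounded, and let $U$ be closed with $0\in U$. The dynamics \eqref{eq:dyn} is ISS for inputs in $U$ if and only if $\Sad$ is globally asymptotically stable and $\Lambda(U\cap B_\rho)<0$ for every $\rho>0$.
\end{theorem}

\begin{IEEEproof}
Necessity follows by setting $u=0$ and from Proposition~\ref{pr:speed}(iii). For sufficiency, fix $\rho>0$. Call $r\ge0$ \emph{valid} if the trajectories with input in $U\cap B_\rho$ have these two properties:
\begin{itemize}
\item[(a)] if $w(0)\in\Sad$, then $\|w(t)\|_\Sad\le r$ for all $t\ge0$;
\item[(b)] for each $s$ there is $t_0=t_0(s,\rho,r)$ such that $\|w(0)\|_\Sad\le s$ implies $\|w(t)\|_\Sad\le r$ for all $t\ge t_0$.
\end{itemize}
A valid $r$ exists, by Proposition~\ref{pr:speed}(i) with $\mu<0$, estimate \eqref{eq:iter} with $\Z=\{0\}$, and boundedness of $\Sad$. Let $\Gamma(\rho)$ be $\rho$ plus the infimum of the valid numbers, and put $\Gamma(0)=0$. Then $\Gamma(\rho)$ is valid, $\Gamma$ is nondecreasing, and $\Gamma(\rho)\to0$ as $\rho\to0$ by Lemma~\ref{le:small}. We may therefore choose $\gamma\in\mathcal K_\infty$ with $\gamma(\rho)\ge\Gamma(2\rho)+\rho$. Define
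\[
\beta_0(s,t)=\sup\bigl(\|w(\tau)\|_\Sad-\gamma(\|u\|_\infty)\bigr)_+,
\]
where the supremum is over $\tau\ge t$, inputs in $U$, and initial states with $\|w(0)\|_\Sad\le s$.

Compare $w$ with the trajectory that has the same input and starts at the projection of $w(0)$ on $\Sad$. By \eqref{eq:nonexp} and (a), $\|w(\tau)\|_\Sad\le s+\Gamma(\|u\|_\infty)$. Hence $\beta_0(s,t)\le s$, and inputs with $\|u\|_\infty\ge s$ contribute zero to the supremum.

Fix $s,\rho_0>0$. Apply (b) to $\rho_0$ and to the finitely many numbers $\rho_j=2^j\rho_0\le2s$, $j\ge1$. If $\rho_0<\|u\|_\infty<s$, one of them satisfies $\|u\|_\infty\le\rho_j\le2\|u\|_\infty$. Such inputs thus contribute zero once $t$ exceeds a common time. The remaining inputs eventually contribute at most $\Gamma(\rho_0)$. Since $\rho_0$ is arbitrary, $\beta_0(s,t)\to0$ as $t\to\infty$.

The function $\beta_0$ is nondecreasing in $s$ and nonincreasing in $t$. Therefore
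\[
\beta(s,t)=se^{-t}+\int_1^2\!\!\int_0^1\beta_0\bigl(\theta s,(t-\tau)_+\bigr)\,d\tau\,d\theta
\]
is of class $\mathcal{KL}$ and dominates $\beta_0$. This proves \eqref{eq:iss}.
\end{IEEEproof}

Our main result combines these facts with the local hypothesis.

\begin{theorem}[Global convergence with an exact disturbance margin]\label{th:main}
Let $F$ be continuously differentiable, convex-concave, and locally strictly convex-concave at one saddle point. Let $\rho_*$ be given by \eqref{eq:rho}. Then every unforced trajectory converges to a saddle point, and the following hold.
\begin{enumerate}
\item The margin $\rho_*$ is positive if and only if $\Sad$ is bounded.
\item If $\Sad$ is bounded, then \eqref{eq:dyn} is ISS for inputs in $B_\rho$ if and only if $\rho<\rho_*$. It is ISS if and only if $\rho_*=\infty$.
\item If $\rho_*<\infty$, there is a rotation $p$ such that, for each $\rho>\rho_*$, all trajectories with input $u=\rho p$ satisfy
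\[
\lim_{t\to\infty}\|w(t)\|/t=\rho-\rho_*.
\]
No input in $B_\rho$ gives a larger value of $\limsup_{t\to\infty}\|w(t)\|/t$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For convergence we adapt the invariance argument of \cite{CMLC}. Let $w_*\in\Sad$ be such that $x_*$ is the only minimizer of $F(\cdot,\lambda_*)$; the other case is symmetric. Along an unforced trajectory, $\|w(t)-w_*\|$ decreases to a limit. Let $\bar w$ be the unforced trajectory that starts at a limit point of $w$. By \eqref{eq:nonexp}, $\|\bar w(t)-w_*\|$ is constant. Then \eqref{eq:gap} gives, almost everywhere,
\[
0=-\dot{\bar w}^\top(\bar w-w_*)\ge\bigl(F(\bar x,\lambda_*)-F(w_*)\bigr)+\bigl(F(w_*)-F(x_*,\bar\lambda)\bigr).
\]
Both terms on the right are nonnegative. Hence $\bar x\equiv x_*$ and $F(x_*,\bar\lambda(t))$ is constant. Since $\dot{\bar\lambda}$ is the projection of $\nabla_\lambda F$ on a closed convex cone, $\|\dot{\bar\lambda}\|^2=\nabla_\lambda F^\top\dot{\bar\lambda}=0$. Thus $\bar w(0)\in\Sad$. The distance from $w(t)$ to this limit point is nonincreasing, so $w(t)$ converges to it.

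If $\Sad$ is bounded, then $\rho_*>0$ by Lemma~\ref{le:small}. Conversely, if $\rho_*>0$, then $\Lambda(\{0\})<0$. Proposition~\ref{pr:speed}(i) and \eqref{eq:iter} with $\Z=\{0\}$, applied to constant trajectories, show that $\Sad$ is bounded. This proves (i). Statement (ii) follows from Theorem~\ref{th:iss} and $\Lambda(B_\rho)=\rho-\rho_*$.

For (iii), Proposition~\ref{pr:speed}(ii) with $U=\{0\}$ provides a rotation with $\int_0^t\sigma(p,\dot p)\le\rho_*t$. For $u=\rho p$, inequality \eqref{eq:cert} gives $\|w(t)\|\ge p(0)^\top w(0)+(\rho-\rho_*)t$. On the other hand, let $\mu>\rho-\rho_*$. Iterating \eqref{eq:drift} gives $\|w(jT)\|\le\max\{\|w(0)\|,R\}+j\mu T$ for every input in $B_\rho$. With \eqref{eq:dist}, this yields $\limsup\|w(t)\|/t\le\mu$.
\end{IEEEproof}

\begin{example}[Computation of the margin]
The function used in \cite[Example IV.4]{CMLC} to illustrate convergence is
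\[
F=f(x)-y(x_1+1)+z(x_1-x_2),\qquad x\in\R^2,\ y\ge0,\ z\in\R,
\]
where $f(x)=\|x\|^4$ for $\|x\|\le\frac12$ and $f(x)=\frac12\|x\|-\frac3{16}$ otherwise. Here $\Sad=\{0\}$, Theorem~\ref{th:main} applies, and the range of $\nabla f$ is $B_{1/2}$. Write a rotation as $p=(a;c)$, with $c_1\ge0$. By \eqref{eq:sigma}, $\sigma(p,\dot p)$ is finite exactly when
\[
a_1+\dot c_1\ge0,\qquad\dot c_2=a_1-a_2,\qquad\dot a_1=c_1-c_2,\qquad\dot a_2=c_2,
\]
and it then equals $\frac12\|a\|+c_1$. The almost periodic function $a_1+a_2$ has derivative $c_1\ge0$, so it is constant and $c_1\equiv0$. Solving the remaining equations, with $\theta=\sqrt2\,t+\theta_0$, gives
\[
a=\frac{\alpha}{\sqrt2}(1;1)+\frac{\kappa\cos\theta}{\sqrt2}(1;-1),\qquad c_2=\kappa\sin\theta,\qquad\alpha^2+\kappa^2=1,\qquad\alpha\ge|\kappa|.
\]
Since $\|a\|^2=1-\kappa^2\sin^2\theta$, the infimum in \eqref{eq:rho} is attained at $\kappa^2=\frac12$, and
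\[
\rho_*=\frac1\pi\int_0^{\pi/2}\sqrt{1-\tfrac12\sin^2\theta}\,d\theta\approx0.430.
\]
For a constant input with $\|u\|<\frac12$, the same parametrization gives $\Lambda(\{u\})\le(\|u\|-\frac12)/\sqrt2<0$. A study of constant disturbances alone would thus overestimate the margin.
\end{example}

\begin{remark}[Comparison with the literature]
The convergence statement in Theorem~\ref{th:main} contains \cite[Theorems IV.2 and IV.3]{CMLC}. It is close to the criteria of \cite{Goebel,YLM}, and we do not claim it as new. The new content is (i)--(iii), where no global curvature or Lipschitz bound is assumed and the initial state is unrestricted. For bounded $\Sad$, (ii) and \eqref{eq:nonexp} also give $\|w(t)\|_\Sad\le\beta(\|w(0)\|_\Sad,t)+\int_0^t\|u\|$ for every input. The dynamics is therefore strongly integral ISS in the sense of \cite{CAI}, with optimal input threshold $\rho_*$.
\end{remark}

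\section{A test for input-to-state stability}\label{sec:test}

One can decide whether $\rho_*=\infty$ without evaluating \eqref{eq:rho}. It suffices to examine constants and single frequencies.

\begin{theorem}[Obstructions to ISS]\label{th:test}
The margin $\rho_*$ is finite if and only if at least one of the following holds:
\begin{itemize}
\item[(R1)] $a^\top\nabla_xF$ is bounded above on $\D$ for some nonzero $a\in\X_\infty$;
\item[(R2)] $c^\top\nabla_\lambda F$ is bounded below on $\D$ for some nonzero $c\in\Y_\infty$;
\item[(R3)] there are $\omega>0$ and $(a;c)\neq0$, with $\pm(a;c)\in\D_\infty$, such that $a^\top\nabla_xF-\omega c^\top\lambda$ and $c^\top\nabla_\lambda F-\omega a^\top x$ are bounded on $\D$.
\end{itemize}
Consequently, if $\Sad$ is bounded, then \eqref{eq:dyn} is ISS if and only if $\Sad$ is globally asymptotically stable and none of (R1)--(R3) holds.
\end{theorem}

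\begin{IEEEproof}
The three conditions are invariant under translation. Under (R1) or (R2), the constant rotation $(a;0)/\|a\|$ or $(0;c)/\|c\|$ has finite $\sigma$. Under (R3), the function $\Phi(s,r)=F(sa,rc)$ on $\R^2$ satisfies $\partial_s\Phi=\omega\|c\|^2r+O(1)$ and $\partial_r\Phi=\omega\|a\|^2s+O(1)$. The quantity $\Phi(s,s)-\Phi(s,0)-\Phi(0,s)+\Phi(0,0)$ therefore equals both $\omega\|c\|^2s^2+O(s)$ and $\omega\|a\|^2s^2+O(s)$. Hence $\|a\|=\|c\|$, and $p(t)=(a\cos\omega t;c\sin\omega t)/\|a\|$ is a rotation. By (R3), $\sigma(p,\dot p)$ is bounded. In all three cases $\rho_*<\infty$.

Conversely, let $p$ be a rotation whose upper mean in \eqref{eq:rho} is $\delta<\infty$. Write $\langle\cdot\rangle$ for the time average. For any trigonometric polynomial $\theta$ with $0\le\theta\le2$, sublinearity, nonnegativity, and lower semicontinuity of $\sigma$ give
\begin{equation}\label{eq:avg}
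\langle\theta p\rangle\in\D_\infty,\qquad\sigma\bigl(\langle\theta p\rangle,\langle\theta\dot p\rangle\bigr)\le2\delta.
\end{equation}
Taking $\theta=1$ yields $\sigma(\langle p\rangle,0)<\infty$. If $\langle p\rangle\neq0$, this implies (R1) or (R2).

If $\langle p\rangle=0$, then $p$ has a nonzero component $e\cos\omega t+e'\sin\omega t$ at some frequency $\omega>0$. Use \eqref{eq:avg} with $\theta=1\pm\cos\omega t$ and $\theta=1\pm\sin\omega t$. We find that $\pm e,\pm e'\in\D_\infty$ and that $\sigma$ is finite at $\pm(e,\omega e')$ and $\pm(e',-\omega e)$. By \eqref{eq:sigma}, the four functions
\[
e_x^\top\nabla_xF-\omega(e'_\lambda)^\top\lambda,\quad
(e'_\lambda)^\top\nabla_\lambda F-\omega e_x^\top x,\quad
(e'_x)^\top\nabla_xF+\omega e_\lambda^\top\lambda,\quad
e_\lambda^\top\nabla_\lambda F+\omega(e'_x)^\top x
\]
are bounded on $\D$. At least one of the pairs $(e_x;e'_\lambda)$ and $(e'_x;-e_\lambda)$ is nonzero, and it satisfies (R3). The last assertion follows from Theorem~\ref{th:iss}.
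\end{IEEEproof}

\section{ISS for constrained convex optimization problems}

We now specialize to Lagrangians, keeping the assumption that a saddle point exists.

\subsection{Equality constraints}

The next result replaces both Hessian bounds of \cite[Theorem VI.1]{CMLC} by a necessary and sufficient condition. The matrix $A$ may have any rank, so $\Sad$ may be unbounded.

\begin{theorem}[ISS without Hessian bounds]\label{th:eq}
Let $F(x,z)=f(x)+z^\top(Ax-b)$ on $\R^n\times\R^m$. Let $f$ be convex, continuously differentiable, and strictly convex near $x_*$ for some $(x_*;z_*)\in\Sad$. Then \eqref{eq:dyn} is ISS if and only if both of the following hold:
\begin{enumerate}
\item $a^\top\nabla f$ is unbounded above for every nonzero $a\in\ker A$;
\item $a^\top\nabla f$ is unbounded for every eigenvector $a$ of $A^\top A$ with positive eigenvalue.
\end{enumerate}
In particular, the dynamics is ISS whenever $f$ is strongly convex.
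\end{theorem}

\begin{IEEEproof}
Let the columns of $Q$ be an orthonormal basis of the range of $A$, which contains $b$. The pair $(x;Q^\top z)$ follows the dynamics with data $(Q^\top A,Q^\top b)$ and input $(u_x;Q^\top u_z)$. Its distance to the reduced saddle set equals $\|w\|_\Sad$. The reduced input has norm at most $\|u\|$, and every reduced input comes from an input of equal norm. The reduction also preserves $\ker A$ and $A^\top A$. We may therefore assume that $A$ has full row rank.

The point $x_*$ is the only minimizer of $F(\cdot,z_*)$, and $A^\top z=-\nabla f(x_*)$ has only one solution. Hence $\Sad$ is a singleton, and it is globally asymptotically stable by Theorem~\ref{th:main}. We apply Theorem~\ref{th:test}, using
\[
a^\top\nabla_xF=a^\top\nabla f(x)+(Aa)^\top z,\qquad c^\top\nabla_zF=(A^\top c)^\top x-c^\top b.
\]
Condition (R1) is the negation of (i). Condition (R2) requires $A^\top c=0$, which is impossible for $c\neq0$. Condition (R3) says that $Aa=\omega c$, $A^\top c=\omega a$, and $a^\top\nabla f$ is bounded. The two equations are equivalent to $A^\top Aa=\omega^2a$ and $c=Aa/\omega$, so (R3) is the negation of (ii). Finally, if $f$ is strongly convex, then $a^\top\nabla f(sa)\to\infty$ as $s\to\infty$ for every $a\neq0$.
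\end{IEEEproof}

\begin{remark}[The conjecture on semiglobal ISS]
The last statement of Theorem~\ref{th:eq} proves the conjecture in \cite[Remark VI.2]{CMLC}, with ISS in place of semiglobal ISS. Under both Hessian bounds, the Lyapunov function of \cite{CMLC} also provides an explicit linear gain. Our gain is not explicit, and in general it cannot be linear. For $F=\frac12x^2+\frac14x^4+zx$, the constant input $(0;\rho)$ has the equilibrium $(-\rho;\rho+\rho^3)$.
\end{remark}

\begin{example}[Dependence on the constraint]
Let $f(x)=x_1^4+\sqrt{1+x_2^2}$ and $b=0$. The Hessian of $f$ is singular at the optimizer and unbounded at infinity. For $A=[1\ \ 1]$, the directions to be tested are $\pm(1;1)$ and $\pm(1;-1)$, and the dynamics is ISS. For $A=[0\ \ 1]$, the only rotations with finite $\sigma$ are the time shifts of $(0;\cos t;\sin t)$, along which $\sigma=|\cos t|$. Hence $\rho_*=2/\pi$, although every constant input admits an equilibrium.
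\end{example}

\subsection{Inequality constraints}

Let $f$ and the components of $g:\X\to\R^\ell$ be convex and continuously differentiable. Consider
\begin{equation}\label{eq:lag}
F(x,y,z)=f(x)+y^\top g(x)+z^\top(Ax-b),\qquad\Y=\R^\ell_{\ge0}\times\R^m.
\end{equation}
The perturbations that keep the constraints feasible form the convex set
\[
\CC=\{(u_y;u_z):\ g(x)+u_y\le0\text{ and }Ax-b+u_z=0\text{ for some }x\in\X\}.
\]
The distance from the origin to the complement of $\CC$ is the \emph{distance to infeasibility}. This is the notion of \cite{Renegar}, restricted to perturbations of the right-hand sides.

\begin{theorem}[ISS of the projected primal-dual dynamics]\label{th:ineq}
Let $F$ be given by \eqref{eq:lag}. Assume that $f$ is strictly convex and that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ in $\X$; both hold if $f$ is strongly convex. Then $\rho_*$ equals the distance to infeasibility, and $\Sad$ is bounded if and only if $0\in\operatorname{int}\CC$. In that case, for any closed $U$ containing $0$, the dynamics is ISS for inputs in $U$ if and only if
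\[
u_\lambda\in\operatorname{int}\CC\qquad\text{for every }u\in U.
\]
In particular, no restriction on $u_x$ is needed.
\end{theorem}

\begin{IEEEproof}
Only rotations with $\sigma(p,\dot p)<\infty$ for almost all $t\ge0$ matter in \eqref{eq:Lambda}. Consider one. By superlinear growth, $a^\top\nabla f$ is unbounded above for each nonzero $a\in\X_\infty$. Taking $\lambda=0$ in the first supremum of \eqref{eq:sigma} therefore shows that $p_x\equiv0$. That supremum is then finite only if $\dot p_\lambda^\top\lambda\ge0$ for all $\lambda\in\Y$. With $\lambda=p_\lambda(0)$, we see that $p(0)^\top p(t)$ is nondecreasing. It starts at $1$ and $\|p(t)\|=1$, so $p$ is a constant $(0;c)$ with $c\in\Y$. For such a constant,
\[
\sigma(p,0)=\sup_{x\in\X}\bigl\{-c^\top(g(x);Ax-b)\bigr\}=h_\CC(c).
\]
Also, $h_\CC(c)=\infty$ for $c\notin\Y$. For a nonempty compact set $V\subset\R^N$ with projection $V_\lambda=\{u_\lambda:u\in V\}$, we obtain
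\[
\Lambda(V)=\sup_{\|c\|=1}\bigl(h_{V_\lambda}(c)-h_\CC(c)\bigr).
\]
The function in parentheses is upper semicontinuous on the sphere. Thus $\Lambda(V)<0$ if and only if $h_{V_\lambda}(c)<h_\CC(c)$ for all $c\neq0$. A point $v$ lies in $\operatorname{int}\CC$ exactly when $c^\top v<h_\CC(c)$ for all $c\neq0$ \cite[Theorem 13.1]{Rock}. Since $V_\lambda$ is compact, we conclude that $\Lambda(V)<0$ if and only if $V_\lambda\subset\operatorname{int}\CC$.

Taking $V=B_\rho$ identifies $\rho_*$. Strict convexity of $f$ makes Theorem~\ref{th:main} applicable, and it gives convergence and the statement on boundedness. The ISS criterion follows from Theorem~\ref{th:iss} with $V=U\cap B_\rho$.
\end{IEEEproof}

\section{Conclusions}

We have shown that local strict convexity-concavity at one saddle point, together with boundedness of the saddle set, makes the projected saddle-point dynamics globally robust, and we have found the exact margin. The formula gives a necessary and sufficient test for ISS. For Lagrangians of strongly convex problems, it removes the upper bound on the Hessian and identifies the margin with the distance to infeasibility. Two questions remain. We have treated ISS with respect to an unbounded saddle set only for problems with redundant equality constraints. Also, the compactness argument does not produce explicit comparison functions, which would be needed to design self-triggered implementations.

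\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

Three auxiliary facts were used in Proposition~\ref{pr:speed}. The first is a form of the interior estimate in \cite[Chapter III]{Brezis}, the second is standard for sublinear integrands, and the third is the finite-dimensional case of the description of screw lines in \cite{vNS}. Recall that $0\in\Sad$.

\begin{lemma}[Velocity bound]\label{le:vel}
There is $K>0$ such that every unforced trajectory satisfies, for almost all $t\ge1$,
\[
\|\dot w(t)\|\le K\bigl(1+\|w(0)\|\bigr)\bigl(1+\|w(0)\|-\|w(1)\|\bigr).
\]
\end{lemma}

\begin{IEEEproof}
Choose a ball $w_0+B_\eta\subset\D$ with $\eta>0$, and let $K_0$ bound $\|G\|$ on it. For nonzero $v\in M(w)$, put $w'=w_0+\eta v/\|v\|$. The monotonicity inequality $(v-G(w'))^\top(w-w')\ge0$ gives
\[
\eta\|v\|\le v^\top(w-w_0)+K_0\bigl(\|w\|+\|w_0\|+\eta\bigr),
\]
which also holds for $v=0$. Take $v=-\dot w$, integrate, and use $\|w(t)\|\le\|w(0)\|$ to get
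\[
\eta\int_0^1\|\dot w\|\le\|w(0)\|\bigl(\|w(0)\|-\|w(1)\|\bigr)+2\|w_0\|\|w(0)\|+K_0\bigl(\|w(0)\|+\|w_0\|+\eta\bigr).
\]
By \eqref{eq:nonexp}, $\|w(t+s)-w(t)\|$ is nonincreasing in $t$. So $\|\dot w\|$ is nonincreasing on the set where it exists, and $\|\dot w(t)\|\le\int_0^1\|\dot w\|$ for almost all $t\ge1$.
\end{IEEEproof}

\begin{lemma}[Partition formula]\label{le:part}
For a Lipschitz curve $p:[s,t]\to\D_\infty$,
\[
\int_s^t\sigma(p,\dot p)=\sup_{\mathcal P}\sum_{I\in\mathcal P}\sigma\Bigl(\int_Ip,\int_I\dot p\Bigr),
\]
where $\mathcal P$ ranges over finite partitions of $[s,t]$ into intervals. On such curves, the integral is lower semicontinuous under uniform convergence.
\end{lemma}

\begin{IEEEproof}
Each sum is at most the integral, because $\sigma$ is a supremum of linear forms. By homogeneity, the sum for the $j$th dyadic partition equals $\int_s^t\sigma(p_j,q_j)$, where $(p_j,q_j)$ is the average of $(p,\dot p)$ on each interval. These averages converge almost everywhere to $(p,\dot p)$. Since $\sigma$ is nonnegative and lower semicontinuous, Fatou's lemma gives the reverse inequality. Each sum depends only on integrals and endpoint values of $p$. It is therefore lower semicontinuous under uniform convergence, and so is the supremum.
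\end{IEEEproof}

\begin{lemma}[Curves with shift-invariant distances]\label{le:rot}
Let $p:\R\to\R^N$ be continuous with $\|p\|\equiv1$. If $\|p(t+s)-p(t)\|$ is independent of $t$ for every $s\ge0$, then $p(t)=e^{tS}p(0)$ for some skew-symmetric $S$.
\end{lemma}

\begin{IEEEproof}
The hypotheses give $p(t+s)^\top p(t'+s)=p(t)^\top p(t')$ for all real $s,t,t'$. Hence $p(t)\mapsto p(t+s)$ extends uniquely to an orthogonal map $O_s$ of $E=\operatorname{span}p(\R)$. These maps form a continuous one-parameter group, so $O_s=e^{sS}$ with $S$ skew-symmetric on $E$. Extend $S$ by zero on $E^\perp$.
\end{IEEEproof}

\end{document}
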